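\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{ntheorem}
\allowdisplaybreaks[4]
\theorembodyfont{\upshape}
\theoremheaderfont{\it}
\theoremseparator{:}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem*{proof}{\indent Proof}
\newtheorem{remark}{\indent Remark}
\newtheorem{corollary}{\indent Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Beyond Digital versus Analog: The High-SNR Latency of\\ Federated Aggregation with a Few Broadcasts of Outdated CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning, digital aggregation takes time proportional to the number $K$ of devices, while uncoded analog aggregation has an error floor under imperfect channel state information (CSI). We ask what the best of all schemes can do. The uplink has Rayleigh fading that is independent across channel uses and known at the server. The devices have a peak power limit and channel estimates of fixed quality $\rho<1$. An aggregation has $r$ phases, between which the server broadcasts the past channel gains and nothing else. Latency is measured for long blocks at high signal-to-noise ratio (SNR), in units of one device's upload time. For every fixed $r$, we prove that the minimum latency is $(1+o(1))\,rK^{1/r}$ as $K\to\infty$. For $r=2$ and every $K$, it is exactly the minimum of $t+(K-t)/(t+1)$ over integers $0\le t<K$. The main contribution is the converse, which attains the leading constant for arbitrary nonlinear codes.
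\end{abstract}

\section{Introduction}
In each round of federated learning (FL), a parameter server (PS) needs the sum of the updates of $K$ devices. Yao \emph{et al.} \cite{yao} compared the two standard ways to obtain it over a fading uplink under common latency and power limits. Digital transmission delivers the updates separately and deteriorates as devices are added. Analog transmission adds them over the air, but imperfect channel state information (CSI) leaves a computation error that no power budget removes. That analysis concerns two particular designs. It leaves open how much of this conflict between latency and accuracy is imposed by the channel.

The model of \cite{yao} has an error-free downlink, which the PS could use to announce the channel gains after they have occurred. The information theory of over-the-air computation starts from \cite{ng1,ng2}, and its high-SNR limits with accurate CSI at the transmitters are studied in \cite{nw,dsj}. For delivering messages, even completely outdated CSI is known to help \cite{mat,mjs}. However, each announcement interrupts the uplink, so a system with a deadline can afford only a few of them.

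This paper determines what a fixed number of announcements is worth under fast fading, when the feedback consists of CSI only. With $r-1$ announcements, the optimal high-SNR latency is asymptotic to $rK^{1/r}$ single uploads for large $K$. With one announcement we find it exactly for every $K$. The encoders are arbitrary, so the bounds cover digital, analog, lattice and hybrid designs together. To our knowledge, no published converse gives either result.

Several ingredients come from earlier work. Our scheme combines modulo-lattice computation \cite{ng2}, retrospective use of CSI \cite{mat}, and the subset structure of coded caching \cite{man}. The converse uses the aligned images method of Davoodi and Jafar \cite{ais}. It also borrows from exact-repair storage codes. Prakash and Krishnan \cite{pk} bounded linear codes by iterated subspace intersections, and Tian \cite{tian} extended their bound to all codes using copies of random variables \cite{zy} drawn conditionally on one node's contents. Our auxiliary variables and our summation for $r=2$ follow these ideas. The new steps are an inequality linking the auxiliary variables of consecutive phases, and a way to chain it over all phases without losing a constant factor.

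\section{Federated Learning Model}
The PS minimizes $F(\mathbf w)=\frac1K\sum_{k=1}^K F_k(\mathbf w)$ over $\mathbf w\in\mathbb R^d$, where $F_k$ is the loss of device $k$. We study one aggregation of the local gradients.

If every coordinate is quantized to $m$ levels, a gradient can be written as a $d$-digit integer in base $Km$, and these integers add without carries. We therefore take the basic task to be the following. Device $k$ holds $S_k$, the $S_k$ are independent and uniform on $\{0,\dots,M-1\}$, and the PS must output $\sum_kS_k$. Approximate aggregation of real vectors is treated in Corollary~1.

Entropies are in nats. We write $S=(S_1,\dots,S_K)$, $S_{>j}=(S_k)_{k>j}$, and so on. The Gaussian integers are denoted by $\mathbb G$, and the floor of a complex number acts on its real and imaginary parts.

\section{Uplink Transmission and Comparison Method}
In channel use $t$ the PS receives
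\begin{align}
Y_t=\sum_{k=1}^K h_{kt}X_{kt}+Z_t,\qquad h_{kt}=\rho\hat h_{kt}+\sigma v_{kt},\qquad \sigma=\sqrt{1-\rho^2}.
\end{align}
All $\hat h_{kt}$, $v_{kt}$ and $Z_t$ are independent $\mathcal{CN}(0,1)$ variables, and $\rho\in[0,1)$ is fixed. This is the CSI model of \cite{yao}, with unit path losses and a new fading state in each channel use.

\subsection{A Common Measure for All Transmission Methods}
An \emph{$r$-phase code} divides $n$ channel uses into consecutive phases of fixed lengths $n_1,\dots,n_r$. In phase $i$, the inputs of device $k$ are arbitrary functions of $S_k$, of common randomness, of all the estimates $\hat h$, and of all the gains $h$ of phases $1,\dots,i-1$. They satisfy $|X_{kt}|^2\le P$. The PS knows $Y$, $h$, $\hat h$ and the common randomness. The received signals are not fed back.

Let $C_r(P)$ be the supremum of the rates $(\ln M)/n$ achievable with vanishing error probability as $n\to\infty$. The \emph{normalized latency} is
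\begin{align}
\tau_r(K)\triangleq\liminf_{P\to\infty}\frac{\ln P}{C_r(P)} .
\end{align}
Our upper bounds also hold for the limit superior. A single upload has normalized latency $1$. Decoding every $S_k$ separately has normalized latency $K$, since the sum capacity is $\ln P+O(1)$.

\subsection{Multi-Phase Transmission Method}
The scheme lets a misaligned transmission remove one device from a sum. The devices that interfered repair the damage once they learn the gains.

\begin{lemma}
Let $K=t_0\ge t_1\ge\dots\ge t_r=0$ be integers, and let $P>24K^2$. Then
\begin{align}\label{ach}
C_r(P)\ge\frac1\tau\ln\frac{P}{24K^2},\qquad\text{where}\quad \tau=\sum_{i=1}^r\frac{t_{i-1}-t_i}{t_i+1}.
\end{align}
\end{lemma}

\begin{proof}
We first compute noisy sums on the torus $\mathbb T=\mathbb C/\mathbb G$, whose elements we represent in the unit square centered at $0$. One run handles one sum for each chain $\{1,\dots,K\}=\mathcal A_0\supseteq\dots\supseteq\mathcal A_r=\emptyset$ with $|\mathcal A_i|=t_i$. For each sum the PS keeps a register, initially $0$, and each device keeps a residual, initially its summand. We maintain the following invariant: after phase $i$, the register plus the residuals of the devices in $\mathcal A_i$ equals the desired sum plus noise.

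For phase $i$, fix $\mathcal A_0,\dots,\mathcal A_{i-1}$. Every choice of $\mathcal A_i$ has the same number of continuations, which we index by $a$. Use the channel once for each $a$ and each $\mathcal G\subseteq\mathcal A_{i-1}$ of size $t_i+1$. Device $k\in\mathcal G$ sends $\sqrt{2P}\,u_k$, where $u_k$ is its residual for the sum with $\mathcal A_i=\mathcal G\setminus\{k\}$ and index $a$. To the register of that sum the PS adds
\[
\frac{Y}{\sqrt{2P}\,h_k}=u_k+\sum_{k'\in\mathcal A_i}\frac{h_{k'}}{h_k}u_{k'}+\frac{Z}{\sqrt{2P}\,h_k}\pmod{\mathbb G}.
\]
After the phase, each $k'\in\mathcal A_i$ subtracts $(h_{k'}/h_k)u_{k'}$ from its own residual for that sum. This preserves the invariant. The phase takes $\binom{t_{i-1}}{t_i+1}/\binom{t_{i-1}}{t_i}=(t_{i-1}-t_i)/(t_i+1)$ channel uses per sum. In the end each register holds its sum plus $K$ noise terms. Since $\E|Z/h|=\pi/2$, the total noise has mean modulus below $K\sqrt{2/P}$.

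Now perform $N$ runs in parallel, sharing the same $r$ phases. Write $S_k$ in base $M'=\fl{(P/24K^2)^N}$, with one digit per chain. Encode a digit $c$ as $c\,\xi$, where $\xi$ is common randomness uniform on $\mathbb T^N$. For each chain the PS obtains $c^*\xi$ plus noise, where $c^*<KM'$ is the sum of the digits. By the law of large numbers, with probability tending to one the noise lies in
\[
\mathcal B=\Big\{y\in\mathbb C^N:\sum_t|y_t|\le NK\sqrt{2/P}\Big\},\qquad
\mathrm{vol}\,\mathcal B=\frac{(4\pi N^2K^2/P)^N}{(2N)!}\le\Big(\frac{\pi e^2K^2}{P}\Big)^N .
\]
For $c\ne c^*$, the point $(c-c^*)\xi$ is uniform and independent of the noise. Hence some wrong candidate is consistent with $\mathcal B$ with probability at most $KM'\,\mathrm{vol}\,\mathcal B$. This tends to zero because $\pi e^2<24$. The digit sums determine $\sum_kS_k$. \hfill$\square$
\end{proof}

\section{Comparison with Latency Analysis}

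\subsection{Preliminaries}
The converse needs less than exact decoding. Fix $K$, $r$ and $\rho$, and consider a sequence of $r$-phase codes with $P\to\infty$ that satisfies two assumptions.

\emph{Assumption 1}: The $S_k$ are independent and uniform on a finite abelian group of order $e^R$, and $n_i\ln P/R\to x_i<\infty$ for each $i$.

\emph{Assumption 2}: The group sum $U=\sum_kS_k$ has conditional entropy $o(R)$ given everything the PS knows.

Reducing sums modulo $M$, applying Fano's inequality and passing to a subsequence gives such a sequence with $\sum_ix_i=\tau_r(K)$.

The next lemma turns any such sequence into an array of numbers. To interpret it, think of the scheme above with the devices in random order. Then $z_i(j,\lambda)$ plays the role of the fraction of sums that, after phase $i$, still await more than $\lambda$ of the first $j$ devices.

\begin{lemma}
Under Assumptions 1 and 2, there are numbers $z_i(j,\lambda)\in[0,1]$, $f_i(j,\lambda)\ge0$ and $e_i(k,\lambda)\ge0$, indexed by integers $0\le i<r$, $0\le j\le K$, $1\le k\le K$ and $\lambda\ge0$, with the following properties.

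First, $z_0(1,0)=1$. Both $z_i$ and $f_i$ are nondecreasing in $j$, and $f_i$ is nonincreasing in $\lambda$. For $j'\le j$, the difference $f_i(j,0)-f_i(j',0)$ is nondecreasing in $i$.

Second, for all integers $w\ge1$ and $1\le l\le K$,
\begin{align}
f_i(K,\lambda)&\le x_1+\dots+x_i+z_i(K,\lambda),\label{cap}\\
\sum_{k\le j}e_i(k,\lambda)&=\sum_{\mu<\lambda}f_i(j,\mu),\label{budget}\\
f_i(j,\lambda)&\ge f_i(|\mathcal J|,0)-\sum_{k\in\mathcal J}e_i(k,\lambda)&&\text{for }\mathcal J\subseteq\{1,\dots,j\},\label{rank}\\
\sum_{\nu<w}z_{r-1}(l,\nu)&\le l\,x_r/K,\label{last}\\
\sum_{\nu<w}z_{i-1}(l,\nu)&\le w\,z_i(j,\lambda)+l\,e_i(j+1,\lambda+w)&&\text{for }1\le i<r,\ j+l\le K.\label{link}
\end{align}
Sums over $\mu$ and $\nu$ start at $0$.
\end{lemma}

\begin{proof}
See Appendices A and B. \hfill$\square$
\end{proof}

\subsection{Optimal Latency and Detailed Comparison}

\begin{theorem}
For the $r$-phase codes of Section III-A, with $r\ge1$ and $\rho<1$ fixed,
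\begin{align}
(1-o(1))\,rK^{1/r}\le\tau_r(K)\le rK^{1/r},
\end{align}
where $o(1)$ refers to $K\to\infty$. The lower bound holds for $\sum_ix_i$ whenever Assumptions 1 and 2 hold.
\end{theorem}

\begin{proof}
In Lemma 1 take $t_i+1=\lceil(K+1)^{1-i/r}\rceil$. Each term of $\tau$ is then at most $\lceil(K+1)^{1/r}\rceil-1$. This integer has $r$th power below $K+1$, so it is at most $K^{1/r}$. The lower bound is proved in Appendix C. \hfill$\square$
\end{proof}

\begin{theorem}
For the two-phase codes of Section III-A, every $K\ge1$ and every $\rho<1$,
\begin{align}\label{two}
\tau_2(K)=\min_{t\in\{0,\dots,K-1\}}\Big\{t+\frac{K-t}{t+1}\Big\}.
\end{align}
The lower bound holds for $x_1+x_2$ whenever Assumptions 1 and 2 hold.
\end{theorem}

\begin{proof}
Lemma 1 gives the upper bound. For the converse, (\ref{link}) with $i=l=w=1$ reads $e_1(j+1,\lambda+1)\ge1-z_1(j,\lambda)$. Now let $w\ge1$ be arbitrary and sum over $0\le j<K$ and $0\le\lambda<w$. By (\ref{budget}) and (\ref{last}), and since $z_1(0,\lambda)=0$ by its definition in (\ref{defs}),
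\[
\sum_{\mu<w}(w-\mu)f_1(K,\mu)\ge wK-\frac{K-1}{2}x_2 .
\]
We have $(w-\mu)z_1(K,\mu)\le w-\mu-1+z_1(K,\mu)$. So by (\ref{cap}) and (\ref{last}), the left side is at most $\frac12w(w+1)x_1+\frac12w(w-1)+x_2$. Rearranging gives
\[
\frac{x_1+1}{K+1}\ge\frac{2w-x_2}{w(w+1)} .
\]
The right side is the linear function of $x_2$ that equals $1/(x_2+1)$ at $x_2=w-1$ and at $x_2=w$. Take $w=\fl{x_2}+1$. Then $x_1+x_2$ is at least a convex combination of the values of $t+(K-t)/(t+1)$ at $t=w-1$ and $t=w$. For $t\ge K$ that value is at least $K$, its value at $t=0$. \hfill$\square$
\end{proof}

The theorems also determine the optimality gap, which is the criterion of \cite{yao}, in a basic learning problem. Let $F_k(\mathbf w)=\frac12\|\mathbf w-\mathbf w_k^*\|^2$, with the local optima $\mathbf w_k^*$ independent and uniform on $[0,1)^d$. The PS outputs $\mathbf w$ after one $r$-phase aggregation of $\fl{\beta d}$ channel uses, where $\beta>0$. Let $G(P)$ be the limit superior, as $d\to\infty$, of the infimum of $\E[F(\mathbf w)-\min F]/d$ over all codes.

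\begin{corollary}
For this problem and fixed $r$, every limit point of $-\ln G(P)/\ln P$ as $P\to\infty$ equals $(2+o(1))\beta/(rK^{1/r})$, where $o(1)$ refers to $K\to\infty$. For $r=2$ the limit is exactly $2\beta/\tau_2(K)$.
\end{corollary}

\begin{proof}
The gap is half the squared distance from $\mathbf w$ to the mean of the $\mathbf w_k^*$. By Lemma 1, the PS can recover the sum of these vectors quantized to $m=P^{\beta/\tau-o(1)}$ levels, with error probability vanishing as $d\to\infty$. This gives the exponent $2\beta/\tau$.

Conversely, suppose $G(P)\le P^{-\Delta}$ along a sequence, with $\Delta>0$. Put $m=\fl{P^{\Delta/2}}$ and $S_k=\fl{m\mathbf w_k^*}$, viewed in $\mathbb Z_m^d$. The fractional parts are independent of $S$ and may be made common randomness. For large $d$, the PS estimates $\sum_kS_k$ with mean squared error $O(K^2)$ per coordinate. Hence $U$ has conditional entropy $O(d)=o(R)$, where $R=d\ln m$. Along a subsequence, Assumptions 1 and 2 hold with $\sum_ix_i=2\beta/\Delta$, and the theorems apply. \hfill$\square$
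\end{proof}

\begin{remark}
The number of devices enters through $K^{1/r}$. Each added phase lowers the growth exponent, and a single announcement already reduces the latency from $K$ to about $2\sqrt K$. The quality $\rho$ does not enter at all: in these results, any fixed $\rho<1$ gives the same latency as $\rho=0$.
\end{remark}

\begin{remark}
The block length tends to infinity first, then $P$, and then $K$. The announcements are exact and are not counted in the latency. The scheme processes a large number of sums jointly, and (\ref{ach}) requires $P>24K^2$.
\end{remark}

\section{Numerical Results}
Table~\ref{tab} evaluates the formulas. The last row uses $(t_1,t_2)=(7,2)$, $(21,4)$ and $(99,9)$ in (\ref{ach}). Its entries are upper bounds, since for $r\ge3$ we prove optimality only asymptotically in $K$.

\begin{table}[h]
\centering
\caption{Normalized Latency}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
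\hline
Method & $K=20$ & $K=100$ & $K=1000$ & Large $K$\\
\hline
Separate decoding & 20 & 100 & 1000 & $K$\\
Two phases (optimal) & 7.20 & 18.10 & 61.28 & $2K^{1/2}$\\
Three phases (achievable) & 5.29 & 10.99 & 27.01 & $3K^{1/3}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For fast fading with CSI-only feedback, we found the optimal high-SNR aggregation latency over all codes, asymptotically in $K$ for each fixed number of phases and exactly for two phases. It remains open whether the best choice in (\ref{ach}) is exactly optimal for $r\ge3$. The converse also does not cover block fading or feedback of the received signals.

\appendices

\section{Aligned Images Bounds}
In Appendices A and B, implied constants may depend on $K$ and $\rho$. Part (a) below is the bound of \cite{ais}, in a form that tolerates weak dependence between gains and inputs. Part (b) follows from the same collision count.

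\begin{lemma}
Consider $m$ channel uses and at most $K$ devices, with gains $h=\rho\hat h+\sigma v$ as in Section III. Let $C$ determine $\hat h$. Let $|X_{kt}|^2\le P$ and $V\in\mathbb G^m$, with $(X,V)$ finitely valued given $C$. Put $W_t=V_t+\sum_k\fl{h_{kt}X_{kt}}$ and $\varepsilon=I(v;X,V,C)$.

(a) If there is only one device, then $H(W|v,C)\ge H(V|C)-2\varepsilon-O(m\ln\ln P)$.

(b) Let $V=0$, $\varepsilon=0$ and $L=\lceil\log_2(2\sqrt P)\rceil$. There is a function $s\in\{0,\dots,L\}^m$ of $(X,C)$ such that, with $Q_k=(\fl{X_{kt}/2^{s_t}})_{t\le m}$, $Q=(Q_k)_k$ and $|s|=\sum_ts_t$,
\[
H(W|v,C)\ge H(s,Q|C)+\E|s|\ln4-O(m\ln\ln P).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $(X,V)$ given $C$. Let $p$ be the $\pi$-mass of the pairs $(X',V')$ that give the same output as $(X,V)$ under the actual gains. Data processing for relative entropy gives $H(W|v,C)\ge-\E\ln p-\varepsilon$.

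Let $\bar p$ be the mean of $p$ over an independent draw of $v$, with $(X,V,C)$ fixed. The Donsker--Varadhan inequality gives $\E\ln(p/\bar p)\le\varepsilon$. Therefore
\begin{align}\label{coll}
H(W|v,C)\ge-\E\ln\bar p-2\varepsilon,\qquad \bar p=\sum_{X',V'}\pi(X',V')\prod_t\kappa_t,
\end{align}
where $\kappa_t$ is the probability that the two outputs agree at time $t$ under the independent draw.

(a) Put $\delta=X_t-X'_t$ and $u=V_t-V'_t$. Agreement requires $|u+h\delta|\le\sqrt2$. For $|u|\ge3$, this is impossible if $\delta=0$. Otherwise it confines $h$ to a disc of area $2\pi/|\delta|^2$ on which $|h|\ge|u|/(2|\delta|)$. The density of $h$ given $\hat h_t$ is $O(1+|\hat h_t|^4)\min\{|h|^{-2},|h|^{-4}\}$, and $|\delta|^2\le4P$. Thus
\[
\kappa_t\le\bar\kappa_t(u)\triangleq c\,(1+|\hat h_t|^4)\min\{|u|^{-2},P|u|^{-4}\}
\]
for a constant $c$. Set $\bar\kappa_t(u)=1$ for $|u|<3$. Then $\sum_{u\in\mathbb G}\bar\kappa_t(u)=O((1+|\hat h_t|^4)\ln P)$. By Jensen's inequality given $C$,
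\[
\E\ln\frac{\bar p}{\pi(V)}\le\E\ln\sum_{V'',V'}\pi(V')\prod_t\bar\kappa_t(V''_t-V'_t)=O(m\ln\ln P).
\]
With (\ref{coll}), this proves (a).

(b) Put $\delta_k=X_{kt}-X'_{kt}$. Agreement requires $|\sum_kh_k\delta_k|\le\sqrt2K$, and this sum is Gaussian with variance $\sigma^2\sum_k|\delta_k|^2$. So $\kappa_t\le c\,4^{-s_t}$, where $s_t\le L$ is the least nonnegative integer with $\max_k|\delta_k|\le2^{s_t}$.

For any $s$, the values of $Q$ partition the input space into cells. Let $\pi_s$ be the mass of the cell of $X$. Let $\pi_s^+$ be the total mass of the at most $9^{Km}$ cells equal or adjacent to it. Then
\[
\bar p\le c^m\sum_s4^{-|s|}\pi_s^+\le c^m\Big(\max_s4^{-|s|}\pi_s\Big)\sum_s\frac{\pi_s^+}{\pi_s},
\qquad \E\frac{\pi_s^+}{\pi_s}\le9^{Km}\ \text{ for each fixed }s.
\]
Choose $s$ to be the first maximizer. Jensen's inequality gives $-\E\ln\bar p\ge\E[|s|\ln4-\ln\pi_s]-O(m\ln\ln P)$. Gibbs' inequality gives $H(s,Q|C)\le-\E\ln\pi_s+m\ln(L+1)$. Now apply (\ref{coll}). \hfill$\square$
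\end{proof}

\section{Proof of Lemma 2}
Assumption 1 implies $n\ln\ln P=o(R)$. Let $\omega_0$ consist of the common randomness, $\hat h$ and $h$. It is independent of $S$, and each input of device $k$ is a function of $(S_k,\omega_0)$.

\subsection{Removing the Noise and the Last Phase}
Let $W_i=(\sum_k\fl{h_{kt}X_{kt}})_{t\text{ in phase }i}$. Put $T_i=(W_1,\dots,W_i)$ and $\Theta_i=(T_i,U)$, with $T_0$ empty. Each entry of $Y-Z-T_r$ has modulus at most $\sqrt2K$, so $I(S;Y|T_r,\omega_0)\le n\ln(1+2K^2)$. Together with Assumption 2 and a count of lattice points, this gives
\begin{align}\label{det}
H(U|T_r,\omega_0)=o(R),\qquad H(W_i|\omega_0)\le n_i\ln P+O(n_i).
\end{align}

Apply Lemma 3(b) to phase $r$. Take $C$ to consist of $\Theta_{r-1}$ and all of $\omega_0$ except the gains of phase $r$. The lemma can then be rewritten as
\[
H(s,Q|W_r,\Theta_{r-1},\omega_0)+\E|s|\ln4-H(W_r|s,Q,\Theta_{r-1},\omega_0)\le o(R).
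\]
Given $(s,Q,\omega_0)$, entry $t$ of $W_r$ lies in a known disc of radius $\sqrt2(2^{s_t}\sum_k|h_{kt}|+K)$. Hence $H(W_r|s,Q,\omega_0)\le\E|s|\ln4+O(n_r)$. It follows that both $H(s,Q|W_r,\Theta_{r-1},\omega_0)$ and $I(U;W_r|s,Q,T_{r-1},\omega_0)$ are $o(R)$.

Put $\omega=(\omega_0,s)$ and $\epsilon=n_r\ln(L+1)=o(R)$, an upper bound on the entropy of $s$. \emph{From now on, information quantities are conditional on $\omega$ unless stated otherwise.} Each $Q_k$ is a function of $(S_k,\omega)$, and (\ref{det}) yields
\begin{align}\label{wit}
H(U|T_{r-1},Q)=o(R),\qquad H(Q|T_{r-1})\le x_rR+o(R).
\end{align}
Conditioning on $s$ leaves the sources nearly independent:
\begin{align}\label{ind}
H(S)\ge KR-\epsilon,\qquad I\big(S_k;(S_{k'})_{k'\ne k}\big)\le\epsilon .
\end{align}

\subsection{Construction of the Array}
A \emph{report of device $k$} is a random variable generated from $(S_k,\omega)$ with fresh randomness. Suppose $A$ is generated from $(S,\omega)$ with fresh randomness. A \emph{$k$-copy} $\tilde A$ of $A$ is the following report: draw $\tilde S$ from the law of $S$ given $(S_k,\omega)$, and generate $A$ anew from $(\tilde S,\omega)$.

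Let $D$ be a report of device $k$ generated independently of $A$ and $\tilde A$. Then $(S_k,D,A)$ and $(S_k,D,\tilde A)$ have the same law given $\omega$. If $D'$ is obtained by random processing of $D$, then
\begin{align}\label{dim}
I(S_k;A|D)=I(S_k;\tilde A|D)=I(S_k;\tilde A)-I(D;\tilde A)\le I(S_k;\tilde A|D').
\end{align}

Fix $0\le i<r$ and an ordering of the devices, and number the devices in that order. Define the \emph{stage-$i$ reports} by letting $D_k^0$ be empty and setting
\[
A_k^\lambda=(\Theta_i,S_{>k},D^\lambda_{<k}),\qquad D_k^{\lambda+1}=(D_k^\lambda,\ \text{a fresh $k$-copy of }A_k^\lambda).
\]
All these variables are finitely valued given $\omega$. The reports of devices $1,\dots,j$ do not depend on the order of the remaining devices. Define
\begin{align}\label{defs}
z_i(j,\lambda)=H(U|T_i,S_{>j},D^\lambda_{\le j}),\qquad
f_i(j,\lambda)=H(\Theta_i|S_{>j},D^\lambda_{\le j}),\qquad
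e_i(k,\lambda)=I(S_k;D_k^\lambda).
\end{align}
The numbers in Lemma 2 are obtained by averaging (\ref{defs}) over all $K!$ orderings, dividing by $R$, and taking limits along a diagonal subsequence. They are bounded, so such a subsequence exists.

The equality $z_0(1,0)=1$ follows from (\ref{ind}). Monotonicity in $j$ and $\lambda$ follows from data processing. The difference $f_i(j,0)-f_i(j',0)=I(\Theta_i;S_{j'+1},\dots,S_j|S_{>j})$ is nondecreasing in $i$. Inequality (\ref{cap}) follows from (\ref{det}).

For (\ref{budget}), relations (\ref{ind}) and (\ref{dim}) give
\[
f_i(k,\mu)-f_i(k-1,\mu)=I(S_k;\Theta_i|S_{>k},D^\mu_{\le k})=I(S_k;A_k^\mu|D_k^\mu)-o(R)=e_i(k,\mu+1)-e_i(k,\mu)-o(R).
\]
Sum over $k\le j$ and $\mu<\lambda$, using $f_i(0,\mu)=e_i(k,0)=0$.

For (\ref{rank}), data processing gives
\[
f_i(j,\lambda)\ge H(\Theta_i|S_{\mathcal J^c},D^\lambda_{\mathcal J})\ge H(\Theta_i|S_{\mathcal J^c})-I(S;D^\lambda_{\mathcal J}).
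\]
The first term has the same average over orderings as $f_i(|\mathcal J|,0)$. The second is at most $\sum_{k\in\mathcal J}e_i(k,\lambda)$, because the reports are independent given $S$.

\subsection{Proof of (\ref{last})}
Use the stage-$(r-1)$ reports, and write $T=T_{r-1}$ and $\Theta=\Theta_{r-1}$. By (\ref{wit}),
\begin{align}\label{zq}
z_{r-1}(l,\nu)\le I(Q_{\le l};U|T,S_{>l},D^\nu_{\le l})+o(R).
\end{align}
Bound this mutual information by $I(Q_{\le l};\Theta|S_{>l},D^\nu_{\le l})$ and expand it by the chain rule, from $k=l$ down to $k=1$. For $k'>k$, both $Q_{k'}$ and $D^\nu_{k'}$ are generated from $S_{k'}$. So the result is at most
\[
\sum_{k\le l}I(Q_k;A_k^\nu|D_k^\nu)=\sum_{k\le l}\big[H(Q_k|D_k^\nu)-H(Q_k|D_k^{\nu+1})\big].
\]
Summed over $1\le\nu<w$, these terms are at most
\[
\sum_{k\le l}H(Q_k|D_k^1)=\sum_{k\le l}H(Q_k|\Theta,S_{>k})\le H(Q_{\le l}|T,U,S_{>l}).
\]
Adding (\ref{zq}) for $\nu=0$, we obtain
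\[
\sum_{\nu<w}z_{r-1}(l,\nu)\le H(Q_{\le l}|T,S_{>l})+o(R)\le\sum_{k\le l}H(Q_k|T,Q_{>k})+o(R).
\]
After averaging over orderings, the terms $H(Q_k|T,Q_{>k})$ are nondecreasing in $k$, and their sum over all $k$ is $H(Q|T)$. The first $l$ therefore contribute at most $(l/K)H(Q|T)$. Now use (\ref{wit}).

\subsection{Proof of (\ref{link})}
Fix an ordering and its stage-$i$ reports $D$. Put
\[
V=\Big(\sum_{k\le j}\fl{h_{kt}X_{kt}}\Big)_{t\text{ in phase }i},\qquad \Xi^\mu=(V,D^\mu_{\le j}).
\]
Thus $\Xi^\mu$ is generated from $(S_{\le j},\omega)$. Let $\mathcal L=\{j+1,\dots,j+l\}$. For $k\in\mathcal L$, let $E_k^\nu$ be independently generated stage-$(i-1)$ reports for the ordering that moves $\mathcal L$ to the front. We keep the original device numbers, and $E^\nu_{<k}$ refers to members of $\mathcal L$ only. So $E_k^\nu$ consists of $k$-copies of
\begin{align}\label{tuple}
(\Theta_{i-1},S_{\le j},S_{>k},E^{\nu'}_{<k}),\qquad \nu'<\nu .
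\end{align}

\emph{Step 1: reduction to single devices.} For the new ordering, $z_{i-1}(l,\nu)$ equals
\begin{align}
H(U|T_{i-1},S_{\le j},S_{>j+l},E^\nu_{\mathcal L})
&\le H(U|T_{i-1},\Xi^\lambda,S_{>j+l},E^\nu_{\mathcal L})\nonumber\\
&\le H(U|T_{i-1},\Xi^\lambda,S_{>j})+I(S_{\mathcal L};\Theta_{i-1}|\Xi^\lambda,S_{>j+l},E^\nu_{\mathcal L})\nonumber\\
&\le z_i(j,\lambda)+\sum_{k\in\mathcal L}I(S_k;\Gamma_k^\nu|E_k^\nu),\label{s1}
\end{align}
where $\Gamma_k^\nu=(\Theta_{i-1},\Xi^\lambda,S_{>k},E^\nu_{<k})$. The last line uses the chain rule and the fact that $V$ and $W_i$ determine each other given $S_{>j}$.

\emph{Step 2: summation over $\nu$.} The variable $\Gamma_k^{\nu'}$ is obtained by random processing of (\ref{tuple}). Hence $E_k^\nu$ can be processed into independent $k$-copies of $\Gamma_k^0,\dots,\Gamma_k^{\nu-1}$. In addition, $\Gamma_k^\nu$ is obtained by random processing of
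\[
\Phi^\nu=\big(\Theta_{i-1},\ V,\ D^{\lambda+\nu}_{\le j},\ (S_{k'})_{k'>j,\,k'\ne k}\big).
\]
By (\ref{dim}), the chain rule and data processing,
\begin{align}\label{s2}
\sum_{\nu<w}I(S_k;\Gamma_k^\nu|E_k^\nu)\le I(S_k;\tilde\Gamma_k^0,\dots,\tilde\Gamma_k^{w-1})\le I(S_k;\tilde\Phi^0,\dots,\tilde\Phi^{w-1}),
\end{align}
where tildes denote independent $k$-copies.

\emph{Step 3: inserting the signal of device $k$.} Let $X$ be the phase-$i$ input of device $k$, and let $v$ be its CSI error in that phase. Write $\fl{hX}$ for its contribution to $W_i$. Let $V^\nu$ be the $V$-component of $\tilde\Phi^\nu$. We claim that adding $\fl{hX}$ to every $V^\nu$ lowers the right side of (\ref{s2}) by at most $o(R)$.

Let $\Omega$ collect the differences $V^\nu-V^0$ and all the other components of the copies. Before the addition, the copies are equivalent to $(\Omega,V^0)$. Afterwards they are equivalent to $(\Omega,V^0+\fl{hX})$. These two have equal entropy given $S_k$, so the mutual information changes by
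\begin{align}\label{change}
H(V^0+\fl{hX}\,|\,\Omega)-H(V^0|\Omega).
\end{align}

To apply Lemma 3(a), let $\omega'$ be $\omega$ without the phase-$i$ gains of device $k$. Let $\Sigma$ list $S$ and all the vectors $\tilde S$ drawn, at any depth, in generating the copies $\tilde\Phi^\nu$. Their number $N$ depends only on $K$, $\lambda$ and $w$. In a tuple $A^\mu_{k'}$ with $k'\le j$, we may subtract from $W_i$ the contributions of the devices after $k'$, since their sources are part of the tuple. With all tuples stored in this equivalent form, $(X,V^0,\Omega)$ is a function of $(\Sigma,\omega')$.

In this paragraph only, information quantities are not implicitly conditioned on $\omega$. Every vector in $\Sigma$ has the same joint law with $\omega$ as $S$. Each draw adds $K-1$ new coordinates. By (\ref{ind}), their entropy given $\omega$ and the earlier draws is at least $(K-1)R-\epsilon$, while their unconditional entropy is at most $(K-1)R$. Hence $I(\omega;\Sigma)\le N\epsilon$. Since $v$ is independent of $\omega'$ with $s$ removed,
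\[
I(v;\Sigma,\omega')\le\epsilon+I(\omega;\Sigma)=o(R).
\]
Lemma 3(a) with $C=(\Omega,\omega')$ now shows that (\ref{change}) is at least $-o(R)$, which proves the claim.

\emph{Step 4: conclusion.} After the addition, $\tilde\Phi^\nu$ is equivalent to a $k$-copy of $A_k^{\lambda+\nu}$ for the ordering that places device $k$ in position $j+1$. These $w$ copies form part of that device's stage-$i$ report of depth $\lambda+w$. So (\ref{s2}) is at most $e_i(j+1,\lambda+w)+o(R)$, evaluated for that ordering. Sum (\ref{s1}) over $\nu<w$ and average over the original ordering. Each derived ordering is then also uniform, which gives (\ref{link}). \hfill$\square$

\section{The Lower Bound in Theorem 1}
For $r=1$, inequality (\ref{last}) with $l=w=1$ gives $x_1\ge K$. Let $r\ge2$ and $\theta=K^{1/r}$. For each $K$, take any array from Lemma 2 with $\sum_ix_i\le r\theta$, since otherwise there is nothing to prove. All asymptotics now refer to $K\to\infty$ with $r$ and all depths $\lambda,w$ fixed, and $a\ll b$ means $a=o(b)$. By (\ref{cap}) and (\ref{budget}),
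\begin{align}\label{crude}
\sum_{k\le K}e_i(k,\lambda)=O(\theta).
\end{align}

\emph{Step 1: the scale of phase $i$.} For $1\le i<r$ and any sequence $j=j(K)\le K$, we claim that
\begin{align}\label{thr}
z_i(j,\lambda)\to0\ \text{ if }j\ll\theta^i,\qquad z_i(j,\lambda)\to1\ \text{ if }j\gg\theta^i .
\end{align}

The first statement holds for $i=r-1$ by (\ref{last}). Suppose it holds for some $i\ge2$, and let $1\le l\ll\theta^{i-1}$. Choose $m$ with $l\theta\ll m\ll\theta^i$. By (\ref{crude}), some $j<m$ has $e_i(j+1,\lambda+1)=O(\theta/m)$. Then (\ref{link}) gives $z_{i-1}(l,\lambda)\le(\lambda+1)z_i(j,0)+O(l\theta/m)\to0$.

For the second statement, use upward induction. By monotonicity we may assume $j\le K/2$. Take $l=1$ if $i=1$, and otherwise take $\theta^{i-1}\ll l\ll j/\theta$. Some $j'<j$ has $e_i(j'+1,\lambda+1)=O(\theta/j)$. Then (\ref{link}) with $w=1$ gives $z_i(j,\lambda)\ge z_i(j',\lambda)\ge z_{i-1}(l,0)-O(l\theta/j)\to1$.

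\emph{Step 2: dividing the channel uses among the scales.} Put $a_i=\fl{\theta^{i-2/5}}$, $b_i=\fl{\theta^{i+1/2}}$ and $B_i=f_{r-1}(b_i,0)-f_{r-1}(b_{i-1},0)$. Telescoping and (\ref{cap}) give
\begin{align}\label{sumB}
\sum_{i=1}^{r-1}B_i\le x_1+\dots+x_{r-1}+1 .
\end{align}
Apply (\ref{rank}) with $j=a_i$, choosing as $\mathcal J$ the $b_{i-1}$ indices with the smallest $e_i(k,\mu)$. Since $b_{i-1}\ll a_i$, bound (\ref{crude}) gives $f_i(a_i,\mu)\ge f_i(b_{i-1},0)-o(\theta)$. By (\ref{budget}) and the monotonicity statements of Lemma 2,
\begin{align}\label{win}
\sum_{a_i<k\le b_i}e_i(k,\lambda)=\sum_{\mu<\lambda}\big[f_i(b_i,\mu)-f_i(a_i,\mu)\big]\le\lambda B_i+o(\theta).
\end{align}

\emph{Step 3: a potential.} Fix integers $1=w_0<w_1<\dots<w_{r-1}$. For real $l$ put $\zeta_0(l)=\min\{l,1\}$, and for $i\ge1$ put $\zeta_i(l)=w_i^{-1}\sum_{\lambda<w_i}z_i(\fl l,\lambda)$. With $\Lambda=\theta^{1/3}$, define
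\[
\Psi_i=\int_{1/\Lambda}^{\Lambda}\zeta_i(w_i\theta^iy)\,\frac{dy}{y}-\ln\Lambda .
\]
Direct integration gives $\Psi_0=1-o(1)$. By (\ref{last}), $\zeta_{r-1}(w_{r-1}\theta^{r-1}y)\le\min\{1,yx_r/\theta\}$. Splitting the integral at $y=1$ gives $\Psi_{r-1}\le x_r/\theta$.

Now let $1\le i<r$, $w=w_{i-1}$ and $0\le\lambda<w_i$. For $y\in[1/\Lambda,\Lambda]$ put $l=w\theta^{i-1}y$ and $j=(\lambda+w)\theta^iy$. For large $K$ we have $a_i<\fl j+1\le b_i$ and $j+l+1\le K$, and
\begin{align}\label{pt}
\zeta_{i-1}(l)\le z_i(\fl j,\lambda)+\theta^{i-1}y\;e_i(\fl j+1,\lambda+w).
\end{align}
For $i\ge2$ this is (\ref{link}) at $(\fl l,\fl j)$, divided by $w$. For $i=1$ it follows from the case $l=w=1$ of (\ref{link}), multiplied by $\min\{y,1\}$.

Integrate (\ref{pt}) against $dy/y$. After changing the variable to $j$, bound (\ref{win}) shows that the last term contributes at most $B_i/\theta+o(1)$. For the other term, replacing $\lambda+w$ by $w_i$ in the definition of $j$ shifts the range of $\ln j$ by a constant. By (\ref{thr}), the integrand tends to $0$ near the lower end of this range and to $1$ near the upper end. Thus
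\[
\int_{1/\Lambda}^{\Lambda} z_i(\fl j,\lambda)\frac{dy}{y}=\int_{1/\Lambda}^{\Lambda} z_i(\fl{w_i\theta^iy},\lambda)\frac{dy}{y}+\ln\frac{\lambda+w}{w_i}+o(1).
\]
Averaging over $\lambda<w_i$ gives
\[
\Psi_{i-1}\le\Psi_i+\gamma_i+\frac{B_i}{\theta}+o(1),\qquad \gamma_i=\frac1{w_i}\sum_{\lambda<w_i}\ln\frac{\lambda+w_{i-1}}{w_i}.
\]
Sum over $1\le i<r$, and use (\ref{sumB}) and the values at $i=0$ and $i=r-1$:
\[
\frac{x_1+\dots+x_r}{\theta}\ge1-\sum_{i=1}^{r-1}\gamma_i-o(1).
\]
For fixed $w_{i-1}$, we have $\gamma_i\to\int_0^1\ln u\,du=-1$ as $w_i\to\infty$. Choosing $w_1,\dots,w_{r-1}$ successively large therefore shows that $\liminf_{K\to\infty}\sum_ix_i/\theta\ge r$. \hfill$\square$

\end{document}
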